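# Cause-Effect Inference Near the Linear Gaussian Model: Noise Robustness Generically Squares the Sample Size in Location-Scale Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In location-scale noise models (LSNMs), the causal direction can be selected by maximum likelihood (ML) or by independence testing (IT) of residuals. Sun and Schulte showed that IT tolerates a misspecified noise distribution but needs more data, and proposed reducing this cost. We prove that the cost is unavoidable. We study smooth LSNMs that depart from a linear Gaussian model at a scale $\epsilon\to0$. For Gaussian noise and a generic mechanism, ML with the correct prior needs order $\epsilon^{-2}$ samples. On the same data, every method that also tolerates slightly skewed noise needs order $\epsilon^{-4}$. Within our model class, tolerating symmetric noise costs only a constant factor, and an idealized version of Sun and Schulte's IT method attains the rate $\epsilon^{-4}$. We find the exact minimax accuracy at this rate and attain it with a closed-form moment rule. For special mechanisms, with Gaussian cause and noise, the gap widens to $\epsilon^{-2}$ versus at least $\epsilon^{-8}$.

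## 1 Introduction

Observational data can reveal which of two variables causes the other only under assumptions on the generating process. An LSNM with direction $X\to Y$ assumes

$$Y:=f(X)+g(X)\cdot Z,\qquad g>0,\qquad Z \text{ independent of } X. \tag{1}$$

Additive noise models (ANMs) are the case of constant $g$. ML methods fit (1) in both directions under a noise prior and compare likelihoods. IT methods compare how strongly the fitted residual depends on the putative cause.

Sun and Schulte [1] found that ML can do far worse than chance under a wrong prior, while their IT method CAREFL-H stays accurate. They also found that IT needs more samples when the prior is right. They name two ways forward: make IT more sample efficient, or make ML robust by learning the noise distribution.

We determine how far either can go near the linear Gaussian model, the classical hard case for cause-effect inference. Our models are *gentle*: the slope of $f$, the scale $g$, and the curvatures of the cause and noise log-densities change only over distances of order $1/\epsilon$.

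A parameter count explains the results. To first order in $\epsilon$, the joint log-density is a quadratic plus a cubic, and a homogeneous bivariate cubic has four coefficients. An LSNM has four matching parameters in *either* direction: the skewness of the cause, the curvature of $f$, the slope of $g$, and the skewness of the noise. A fixed prior removes the last one, so ML receives evidence of size $\epsilon$. A robust method must wait for the quartic term, which has size $\epsilon^2$.

For gentle LSNMs, we contribute the following:

- A lower bound for all methods and every family of gentle noise distributions, matched for generic models by ML that learns the noise within the family.
- A proof that, at generic Gaussian-noise models, robustness to skewness squares the sample size. For special mechanisms it costs at least a fourth power.
- A proof that an idealized CAREFL-H is rate optimal at generic models.
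- The exact asymptotic minimax accuracy, with a linear-time rule that attains it.

Sections 2 and 3 cover earlier work and definitions. Section 4 gives the lower bounds, and Section 5 gives optimal IT methods. Section 6 lists limitations and Section 7 works through an example. The longer proofs are in the appendix.

**Table 1:** Samples needed to orient a gentle LSNM with Gaussian noise. All noise families are gentle. The first three rows concern generic models.

| Noise that the method must tolerate | Sample size | Attained by |
|---|---|---|
| Gaussian | $\Theta(\epsilon^{-2})$ | ML with a fixed prior |
| Symmetric | $\Theta(\epsilon^{-2})$ | ML with learned noise |
| Arbitrary | $\Theta(\epsilon^{-4})$ | IT, or ML with learned noise |
| Arbitrary, at special mechanisms | $\Omega(\epsilon^{-8})$ | open |

## 2 Related works

*LSNM Identifiability.* Khemakhem et al. [2] treat Gaussian noise. Immer et al. [3] and Strobl and Lasko [4] show that a reversible LSNM must satisfy a differential equation. Consistency of IT goes back to Mooij et al. [5] for ANMs and is extended to LSNMs in [1, 3]. These results do not say how many samples are needed.

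*Noise Misspecification.* Schultheiss and Bühlmann [6] analyze failures of Gaussian likelihood scores. Tran et al. [7] replace the Gaussian by a Student distribution, and Klippert and Marx [8] learn a skew-normal one. To our knowledge, no earlier work bounds from below the sample cost of noise robustness in LSNMs.

*Skewness and Cumulants.* Lin et al. [9] observe that symmetric noise generically produces skewness in the anti-causal direction. That asymmetry underlies our $\epsilon^{-2}$ rate. Hyvärinen and Smith [10] approximate directional likelihood ratios by cumulants in linear models. Sokol et al. [11] quantify identifiability in independent component analysis near the Gaussian.

*Tools.* Edgeworth expansions and conditional cumulants are classical [12], as are Le Cam's two-point method and local asymptotic normality [13]. We derive the versions that we need.

## 3 Preliminaries

### 3.1 Problem definition: gentle LSNMs

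Fix $L\ge1$. A smooth density $e^{-\alpha}$ on $\mathbb R$ is **gentle** if

$$|\alpha'(0)|\le L,\qquad \alpha''\ge 1/L,\qquad |\alpha^{(j)}|\le L\epsilon^{j-2}\quad(2\le j\le7).$$

A smooth mechanism $(f,g)$ is gentle if $|f(0)|\le L$, $1/L\le g\le L$, and

$$|f^{(j)}|\le L\epsilon^{j-1},\qquad |g^{(j)}|\le L\epsilon^{j}\quad(1\le j\le7).$$

An LSNM is gentle if its cause density, noise density and mechanism are gentle. Standardizing $X$, $Y$ or $Z$ to mean 0 and variance 1 only enlarges $L$.

We call $X\to Y$ *forward* and $Y\to X$ *backward*. An LSNM is *identifiable* if its law has no representation (1) in the opposite direction, gentle or not.

The true model $P$ has constant $L$. Fitted and competing models have a constant $L'$, which may be any fixed number above a threshold $L_0(L)$. All statements hold for small $\epsilon$. Implied constants depend only on $L$, $L'$ and a margin $\kappa>0$. Limits are taken as $\epsilon\to0$, with $P$ and the sample size $N$ depending on $\epsilon$. We write $d_H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$.

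### 3.2 Definition of maximum likelihood and sample complexity

A *noise family* $\mathcal N$ is a nonempty set of standardized gentle densities. Let $\mathcal G_\to(\mathcal N)$ and $\mathcal G_\leftarrow(\mathcal N)$ be the gentle forward and backward LSNMs with noise in $\mathcal N$. **ML over $\mathcal N$** selects the class with the larger supremum of the likelihood. A fixed prior is a family with one element.

For a forward model $P$, let $N^*(P,\mathcal N)$ be the smallest $N$ at which some method outputs $X\to Y$

- with probability at least $2/3$ under $P$, and
- with probability at most $1/3$ under every identifiable $Q\in\mathcal G_\leftarrow(\mathcal N)$.

The method may be randomized and tailored to $P$.

### 3.3 Two skewness coefficients

Let $\tilde X,\tilde Y$ be the standardized variables, $\rho$ their correlation and $s=\sqrt{1-\rho^2}$. Let $U=(\tilde Y-\rho\tilde X)/s$ and $\mu_{ij}=\mathbb E[\tilde X^iU^j]$. Define

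$$S_\to=\mu_{03},\qquad T_\to=\mu_{13}-3\mu_{12}\mu_{21}-\tfrac32\mu_{12}\mu_{03}. \tag{2}$$

Exchanging $X$ and $Y$ defines $\mu^\leftarrow_{ij}$, $S_\leftarrow$ and $T_\leftarrow$.

**Lemma 3.1.** *For a gentle LSNM of either direction, $S_\to=O(\epsilon)$ and $T_\to=O(\epsilon^2)$. For $|x|\le1$,*

$$\operatorname{skew}[Y\mid\tilde X=x]=S_\to+T_\to x+O(\epsilon^3),\qquad \mathbb V[U\mid \tilde X=x]=1+\mu_{12}x+O(\epsilon^2).$$

*Moreover, $\mathbb E\,\mathbb V[\tilde Y\mid X]=s^2(1-\mu_{21}^2/2)+O(\epsilon^3)$.*

Appendix A gives the proof. Under (1), the conditional skewness of $Y$ is constant. Hence gentle forward models satisfy

$$T_\to=O(\epsilon^3),\qquad S_\to=\operatorname{skew}(Z)+O(\epsilon^3). \tag{3}$$

By the same reasoning, a gentle forward model with $|T_\leftarrow|\ge\kappa\epsilon^2$ is identifiable. We call it **generic** if also $|S_\leftarrow|\ge\kappa\epsilon$. Proposition 7.1 justifies the term.

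## 4 Lower bounds for noise-robust methods

The cost of tolerating a noise family is governed by one number, the *skewness gap*

$$\delta=\inf_{\nu\in\mathcal N}\,|\operatorname{skew}(\nu)-S_\leftarrow(P)|.$$

**Theorem 4.1.** *Let $P$ be a gentle forward LSNM and $\mathcal N$ a noise family.*

*(a) There is an identifiable $Q\in\mathcal G_\leftarrow(\mathcal N)$ with $d_H^2(P,Q)=O(\delta^2+\epsilon^4)$. The accuracies of any method on $P$ and on $Q$ therefore sum to at most $1+O\big(\sqrt{N(\delta^2+\epsilon^4)}\big)$.*

*Suppose in addition that $\max(\delta,|T_\leftarrow(P)|)\ge\kappa\epsilon^2$. Then:*

*(b) $N^*(P,\mathcal N)=\Theta\big(1/(\delta^2+\epsilon^4)\big)$.*

*(c) If $P\in\mathcal G_\to(\mathcal N)$ and $N(\delta^2+\epsilon^4)\to\infty$, then ML over $\mathcal N$ is correct with probability tending to 1.*

Appendix C gives the proof.

**Corollary 4.2.** *Let $P$ be a generic gentle LSNM with Gaussian noise. If all members of $\mathcal N$ are symmetric, then $N^*(P,\mathcal N)=\Theta(\epsilon^{-2})$. There is a single gentle density $\nu_P$ such that $N^*(P,\mathcal N)=\Theta(\epsilon^{-4})$ whenever $\nu_P\in\mathcal N$.*

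*Proof.* In the first case $\delta=|S_\leftarrow|=\Theta(\epsilon)$. Appendix C constructs $\nu_P$ with skewness $S_\leftarrow+O(\epsilon^2)$, so in the second case $\delta=O(\epsilon^2)$. ∎

We call the model $Q$ of Theorem 4.1(a) for $\mathcal N=\{\nu_P\}$ the **twin** of $P$. Its noise has skewness of order $\epsilon$. For $\epsilon^{-2}\ll N\ll\epsilon^{-4}$, any method that matches Gaussian ML on $P$ has accuracy tending to zero on the twin. So the efficiency of ML cannot be separated from its fragility.

Sun and Schulte trace ML failures mainly to *misleading conditional variances* (CVs): on standardized data, the mean CV is larger in the causal direction. The twin shows that ML can fail without them.

**Corollary 4.3.** *Let $P$ be as in Corollary 4.2 and let $N\epsilon^2\to\infty$. On the twin of $P$, ML with the Gaussian prior is wrong with probability tending to 1. For the example of Section 7, the twin's CVs are not misleading.*

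Appendix D gives the proof. For non-generic mechanisms, robustness can cost more than a square.

**Theorem 4.4.** *Fix $0<|\rho|<1$. For some $L$ and all small $\epsilon$, there is an identifiable gentle LSNM $P$, with standard Gaussian cause and noise and correlation $\rho+O(\epsilon)$, such that*

$$N^*(P,\{\text{Gaussian}\})=\Theta(\epsilon^{-2}),\qquad N^*(P,\{\text{all gentle noise}\})=\Omega(\epsilon^{-8}).$$

Appendix E gives the proof.

*ANM vs. LSNM.* The squaring requires heteroscedastic alternatives. By Lemma 3.1, a gentle backward ANM has $\mu^\leftarrow_{12}=O(\epsilon^2)$, whatever its noise. If $|\mu_{12}^\leftarrow(P)|\ge\kappa\epsilon$, thresholding this one sample moment separates $P$ from all such ANMs with $O(\epsilon^{-2})$ samples.

## 5 Optimality of independence testing

### 5.1 The HSIC method attains the optimal rate

We analyze Algorithm 1 of [1] in an idealized form. Half of the sample fits a mechanism in each direction. The fit maximizes the average Gaussian log-likelihood over gentle mechanisms, to within $\epsilon^5$. The other half gives the plug-in Hilbert-Schmidt independence criterion (HSIC) [14] between putative cause and residual, with fixed Gaussian kernels. The direction with the smaller value is selected.

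**Theorem 5.1.** *Let $P$ be a gentle forward LSNM with $|T_\leftarrow|\ge\kappa\epsilon^2$, whose noise need not be Gaussian. If $N\epsilon^4\to\infty$, this method is correct with probability tending to 1.*

Appendix F gives the proof. By Theorem 4.1, no method that tolerates all gentle noise has a better rate on these models.

### 5.2 The exact minimax accuracy

The best constant is attained without fitting $f$ or $g$.

**Algorithm 1** (moment rule)

1. Standardize the sample and compute the linear least-squares residuals in both directions.
2. Compute $\hat T_\to$ and $\hat T_\leftarrow$ from (2), using sample moments.
3. Output $X\to Y$ if $|\hat T_\to|<|\hat T_\leftarrow|$, and $Y\to X$ otherwise.

**Theorem 5.2.** *Let $P$ be a gentle forward LSNM with correlation tending to $\rho$ and $|T_\leftarrow|/\epsilon^2\to\kappa>0$. Let $N\epsilon^4\to t\in(0,\infty)$. Put $r=\rho^2(3-4\rho^2)$ and*

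$$\mathrm{Acc}=\frac12+\frac12\operatorname{erf}\!\left(\kappa\sqrt{\frac{t}{24(1+r)}}\right)\operatorname{erf}\!\left(\kappa\sqrt{\frac{t}{24(1-r)}}\right).$$

*(a) The accuracy of Algorithm 1 on $P$ tends to $\mathrm{Acc}$.*

*(b) There are three further gentle LSNMs, one forward and two backward, with the same limiting correlation and the same limit $\kappa$ for the anti-causal $|T|/\epsilon^2$. Every method has average accuracy at most $\mathrm{Acc}+o(1)$ over these three and $P$.*

Appendix G gives the proof. Algorithm 1 treats the two directions alike, so (a) applies to all four models. Thus $\mathrm{Acc}$ is the exact asymptotic minimax accuracy.

## 6 Limitations

1) The results are asymptotic in $\epsilon$. They do not quantify the gap at strongly non-Gaussian models, such as those with uniform noise. 2) The lower bounds apply to all methods, but the ML and HSIC upper bounds concern optimization over gentle classes, which uses $\epsilon$ and $L'$. We do not analyze neural network training. 3) Algorithm 1 needs neither constant, but we claim nothing for it outside the gentle class.

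## 7 A worked example

Let $X,Z$ be independent standard Gaussians and

$$Y:=X+\big(1+\tfrac12\tanh(2\epsilon X)\big)\cdot Z.$$

Here $\rho^2=\frac12+O(\epsilon^2)$. Up to $O(\epsilon^3)$, the nonzero third and fourth cumulants of $(X,U)$ are $2\epsilon$ for $(X,U,U)$, $2\epsilon^2$ for $(X,X,U,U)$ and $12\epsilon^2$ for $(U,U,U,U)$.

To leading order, the backward coordinates are $(X+U)/\sqrt2$ and $(X-U)/\sqrt2$. The moments in (2) are joint cumulants, so multilinearity gives, up to $O(\epsilon^3)$,

$$S_\leftarrow=\frac{3\epsilon}{\sqrt2},\qquad \mu_{12}^\leftarrow=\mu^\leftarrow_{21}=-\frac{\epsilon}{\sqrt2},\qquad \mu^\leftarrow_{13}=-3\epsilon^2,\qquad T_\leftarrow=-\frac94\epsilon^2.$$

Gaussian ML therefore succeeds once $N\gg\epsilon^{-2}$. Theorem 5.2 applies with $\kappa=9/4$ and $r=1/2$, so the minimax accuracy reaches 90% only at $N\approx6.3\,\epsilon^{-4}$.

**Proposition 7.1.** *Let $X,Z$ be independent standard Gaussians, $f(x)=F(\epsilon x)/\epsilon$ and $g(x)=G(\epsilon x)$. Assume that $F(0)=0$, that $G$ is bounded above and away from zero, and that $F,G$ are smooth with bounded derivatives of orders 1 to 7. For Lebesgue almost every value of $(F',F'',F''',G,G',G'')$ at 0, the model is generic for some $\kappa>0$ and all small $\epsilon$.*

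*Proof.* Up to $O(\epsilon^3)$, each moment of $(X,Y)$ is a polynomial in $\epsilon$ and these six numbers. By Lemma 3.1, $S_\leftarrow/\epsilon$ and $T_\leftarrow/\epsilon^2$ therefore converge to real-analytic functions of the six numbers on the connected set $G(0)>0$. Both limits are nonzero in the example, so their zero sets are null. ∎

## 8 Conclusion and future work

At generic gentle LSNMs with Gaussian noise, tolerating skewed noise squares the required sample size. This holds for independence testing, for learning the noise, and for any other method. Idealized CAREFL-H already attains the optimal rate, and a moment rule attains the optimal constant. We leave open the largest power that robustness can cost with a Gaussian cause; Theorem 4.4 shows that it is at least four.

## A Expansions and proof for Lemma 3.1

We write $\mathcal O(\epsilon^m)$ for a function of $\xi$ bounded by $C\epsilon^m(1+|\xi|)^C$. For a polynomial $D$, $\|D\|$ is its largest absolute coefficient, and $D$ is *bounded* if $\|D\|\le C$. The empirical mean is $\mathbb P_N$, and $H_j$ is the monic Hermite polynomial of degree $j$.

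A density $e^{-\ell}$ on $\mathbb R^2$ is **regular** if $\ell(\xi)\ge c|\xi|^2-C$ and its derivatives of each order $0\le n\le7$ are $\mathcal O(\epsilon^{\max(n-2,0)})$. We use four facts.

**(F1) Closure.** For a gentle mechanism, let $\Psi(x,z)=(x,f(x)+g(x)z)$. Both $\Psi$ and $\Psi^{-1}$ grow at most linearly. Their derivatives of order $j\ge1$ are $\mathcal O(\epsilon^{j-1})$, and those of their log-Jacobians are $\mathcal O(\epsilon^j)$. An $n$-th derivative of $\ell\circ\Psi^{\pm1}$ is thus a sum of terms $\mathcal O(\epsilon^{\max(m-2,0)+n-m})$ with $1\le m\le n$. So both maps preserve regularity.

A product of gentle densities is regular. Hence so is every gentle LSNM, and so is every pair (putative cause, residual) formed from it with a gentle mechanism.

**(F2) Tails.** Let $B=\{|\xi|\le\epsilon^{-\eta}\}$. In each argument we take $\eta>0$ so small that the $\mathcal O(\epsilon)$ terms involved are $o(1)$ on $B$. Under a regular law, the complement of $B$ contributes $O(\epsilon^m)$ to any moment, for every $m$. A function that is $\mathcal O(1)$ everywhere and $\mathcal O(\epsilon^m)$ on $B$ is $\mathcal O(\epsilon^m)$ everywhere.

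If $p,q$ are regular and $\log(q/p)=\text{const}+\mathcal O(\epsilon^m)$ with $m\ge1$, integrating over $B$ shows that the constant is $O(\epsilon^m)$.

**(F3) Taylor polynomials.** Let $\lambda=\log(p/q)$ for regular $p,q$, and let $m\le4$. Then $\lambda=D+\mathcal O(\epsilon^{m+1})$ with $\deg D\le m+2$. By equivalence of norms on polynomials,

$$\|D\|\le C\|\lambda\|_{L^2(|\xi|\le1)}+C\epsilon^{m+1}.$$

**(F4) Divergences.** We have

$$d_H^2\le \mathrm{KL}(P\|Q)=\mathbb E_P[e^{-\lambda}-1+\lambda]\le\tfrac12\int(p+q)\lambda^2.$$

By Cauchy–Schwarz, corresponding moments of regular laws differ by $O(d_H)$.

In what follows, $(x,u)$ are the values of $(\tilde X,U)$, and $\phi$ is the standard Gaussian density.

**Lemma A.1.** *A regular law has covariance eigenvalues bounded above and away from zero. Let $e_{ij}=\mathbb E[H_i(\tilde X)H_j(U)]$ for $i+j\in\{3,4\}$. Then $e_{ij}=O(\epsilon^{i+j-2})$. Define $e_{ij}$ for $i+j=6$ by*

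$$\sum_{i+j=6}e_{ij}\frac{a^ib^j}{i!j!}=\frac12\Big(\sum_{i+j=3}e_{ij}\frac{a^ib^j}{i!j!}\Big)^2,$$

*and let $K_n=\sum_{i+j=n}e_{ij}H_i(x)H_j(u)/(i!j!)$. Then, on $B$,*

$$p(x,u)=\phi(x)\phi(u)\,[1+K_3+K_4+K_6+\mathcal O(\epsilon^3)].$$

*Proof.* A minimizer of $\ell$ lies in a bounded set. On a sphere of large fixed radius about it, $\ell$ exceeds its minimum by at least 2 and differs from its quadratic Taylor polynomial by $O(\epsilon)$. So the Hessian at the minimizer is bounded above and away from zero.

Center at the minimizer and whiten by the Hessian. Then

$$\ell=\text{const}+|\xi|^2/2+R_3+R_4+\mathcal O(\epsilon^3),$$

with $R_n$ homogeneous of degree $n$ and $\|R_n\|=O(\epsilon^{n-2})$. By (F2) and parity, the mean is $O(\epsilon)$ and the covariance is $I+O(\epsilon^2)$.

The coordinates $(x,u)$ thus differ from $\xi$ by an orthogonal map, a shift $O(\epsilon)$ and a factor $I+O(\epsilon^2)$. In these coordinates,

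$$\log p=\log\phi(x)\phi(u)+R_o+R_e+\mathcal O(\epsilon^3).$$

Here $R_o$ is an odd cubic of norm $O(\epsilon)$, and $R_e$ is an even quartic of norm $O(\epsilon^2)$. The normalizing constant is included in $R_e$; its correction is $O(\epsilon^2)$ because $R_o$ has Gaussian mean zero.

On $B$, the ratio of $p$ to the Gaussian density is $1+R_o+R_e+R_o^2/2+\mathcal O(\epsilon^3)$. The Hermite coefficients of this polynomial agree with the Hermite moments of $p$ up to $O(\epsilon^3)$. The moments of degree 1 and 2 vanish, and parity excludes terms of degree 5. The terms of degree 6 come from the leading part of $R_o^2/2$, which gives $K_6$. ∎

**Proof for Lemma 3.1.** We prove it for every regular law. Note that $e_{ij}=\mu_{ij}$ for the four moments in (2), which gives the orders of $S_\to$ and $T_\to$.

For $|x|\le\log(1/\epsilon)$, let $M_j=\int H_j(u)p(x,u)\,du/\phi(x)$. The part of this integral outside $B$ is negligible. Lemma A.1 gives

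$$M_0=1+\tfrac16e_{30}H_3(x)+\mathcal O(\epsilon^2),\qquad M_1=\tfrac12\mu_{21}H_2(x)+\mathcal O(\epsilon^2),\qquad M_2=\mu_{12}x+\mathcal O(\epsilon^2),$$

$$M_3=\mu_{03}+\mu_{13}x+\tfrac16(e_{30}\mu_{03}+9\mu_{21}\mu_{12})H_3(x)+\mathcal O(\epsilon^3).$$

Put $m_j=M_j/M_0$. The conditional variance of $U$ is $1+m_2-m_1^2=1+\mu_{12}x+\mathcal O(\epsilon^2)$. Its conditional third cumulant is

$$m_3-3m_1m_2+2m_1^3=\mu_{03}+\mu_{13}x+\tfrac32\mu_{21}\mu_{12}\big(H_3(x)-xH_2(x)\big)+\mathcal O(\epsilon^3).$$

Since $H_3-xH_2=-2x$, dividing by the variance to the power $3/2$ gives the skewness formula.

Finally, $\mathbb E\,\mathbb V[\tilde Y\mid X]=s^2(1-\mathbb E\,m_1^2)$ and $\mathbb E\,m_1^2=\mu_{21}^2/2+O(\epsilon^3)$. The region $|x|>\log(1/\epsilon)$ is negligible here by Jensen's inequality and the Gaussian tail bound. ∎

**Backward coordinates.** From now on we standardize $X$ and $Y$ under $P$ whenever convenient, and write

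$$y=\rho x+su,\quad w=sx-\rho u,\qquad\text{so that}\qquad x=\rho y+sw,\quad u=sy-\rho w.$$

Let $\mathbb E_\phi$ be expectation with $(x,u)$ standard Gaussian. Put $\psi_\to=xH_3(u)$ and $\psi_\leftarrow=yH_3(w)$. For a quartic $D$, $\mathbb E_\phi[\psi_\to D]$ is 6 times the coefficient of $xu^3$ in $D$. Expanding $yw^3$ gives

$$\mathbb E_\phi\psi_\to^2=\mathbb E_\phi\psi_\leftarrow^2=6,\qquad \mathbb E_\phi[\psi_\to\psi_\leftarrow]=6r,\qquad r=\rho^2(3-4\rho^2).$$

Since $|\rho|$ is bounded away from 1, so is $|r|$.

**Lemma A.2.** *Let $P,Q$ be regular with $\log(q/p)=\epsilon^2D+\text{const}+\mathcal O(\epsilon^3)$ for a bounded quartic $D$. In either direction,*

$$T(Q)-T(P)=\epsilon^2\,\mathbb E_\phi[\psi D]+O(\epsilon^3).$$

*Under $P$, also $\hat T-T(P)=(\mathbb P_N-\mathbb E_P)\psi+O_P(\epsilon N^{-1/2}+N^{-1})$.*

*Proof.* $T_\to$ is a smooth function of the moments of degree at most 4. At a Gaussian, the products of third moments in (2) have zero differential. Also $\mu_{13}=\mathbb E[\tilde XH_3(U)]$, and an affine change of $x$ or $u$ has no first-order effect on $\mathbb E_\phi[xH_3(u)]$. So the differential of $T_\to$ at the Gaussian is integration against $\psi_\to$.

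The moments of $P$ are within $O(\epsilon)$ of the Gaussian ones. By (F2), $\mathbb E_Q\pi-\mathbb E_P\pi=\epsilon^2\operatorname{Cov}_\phi(\pi,D)+O(\epsilon^3)$ for each monomial $\pi$. Taylor's formula gives both claims. ∎

## B Constructing gentle models

Fix $\rho$, with $|\rho|$ bounded away from 1. A gentle forward LSNM with noise density $e^{-\beta}$ is *anchored* if

$$f(x)=\rho x+\mathcal O(\epsilon),\qquad g=s+\mathcal O(\epsilon),\qquad \beta'(z)=z+\mathcal O(\epsilon).$$

The standardized linear Gaussian model is anchored. Let $\mathcal V_\to$ be the span of the monomials $x^iu^j$ with $j\le2$ or $i=0$. Backward models and $\mathcal V_\leftarrow$ are treated symmetrically, with $(y,w)$ in place of $(x,u)$. Both spaces contain all cubics.

**Lemma B.1.** *Let $m\in\{1,2,3\}$, and let $D\in\mathcal V_\to$ be bounded with $\deg D\le m+2$. Any anchored model $e^{-\ell}$ can be changed into an anchored model with negative log-density*

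$$\ell+\epsilon^mD+\text{const}+\mathcal O(\epsilon^{m+1}).$$

*Apart from normalization, the changes to $f$, $g$ and the two log-densities have compact support. If $D$ is a combination of terms $x^iu$ and $x^i(u^2-1)$, only $f$ and $g$ change.*

*Proof.* Write

$$D=\pi_1(x)+\pi_2(u)-\pi_3(x)\,u/s-\pi_4(x)(u^2-1)/s,$$

with polynomials of degrees at most $m+2$, $m+2$, $m+1$ and $m$. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$.

Let $e^{-\alpha}$ be the cause density. Add $\epsilon^m\chi(\epsilon\,\cdot/\theta)\pi_i$, for $i=1,\dots,4$, to $\alpha,\beta,f,g$ respectively, and renormalize. By the Leibniz rule and the degree bounds, the gentle derivative bounds hold with a larger constant. The changes in $\alpha''$, $\beta''$ and $g$ are uniformly $O(\theta^m)$, so a small fixed $\theta$ keeps them bounded away from zero. The new model is anchored.

We have $\ell=\alpha(x)+\log g(x)+\beta(z)$, where $z=(y-f)/g=u+\mathcal O(\epsilon)$. Up to $\mathcal O(\epsilon^{m+1})$, $z$ changes by $-\epsilon^m(\pi_3+u\pi_4)/s$, and $\log g$ changes by $\epsilon^m\pi_4/s$. Since $\beta'(z)=u+\mathcal O(\epsilon)$, $\beta''$ is bounded and $1-\chi(\epsilon\,\cdot/\theta)=\mathcal O(\epsilon)$, the total change is as claimed. ∎

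**Lemma B.2.** *Let $P$ be regular.*

*(i) There is an anchored backward model $Q_1$ with $\log(q_1/p)=\mathcal O(\epsilon^2)$.*

*(ii) Let $D$ be a bounded combination of $\psi_\to$ and $\psi_\leftarrow$ with $T_\leftarrow(P)+\epsilon^2\mathbb E_\phi[\psi_\leftarrow D]=O(\epsilon^3)$. Then some gentle backward model $Q$ has $\log(q/p)=\epsilon^2D+\mathcal O(\epsilon^3)$.*

*The same statements hold with the directions exchanged.*

*Proof.* (i) By Lemma A.1 and (F2), $\log p$ is a Gaussian log-density plus $K_3+\mathcal O(\epsilon^2)$. The cubic $K_3$ lies in $\mathcal V_\leftarrow$. Apply Lemma B.1 to the backward linear Gaussian model, with $m=1$ and polynomial $-K_3/\epsilon$.

(ii) By (F3), $\log(p/q_1)=\epsilon^2D_1+\mathcal O(\epsilon^3)$ for a bounded quartic $D_1$. The only monomial of degree at most 4 outside $\mathcal V_\leftarrow$ is $yw^3$. So $D_1+D=V+\tau\psi_\leftarrow$ with $V\in\mathcal V_\leftarrow$.

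Applying Lemma B.1 to $Q_1$, with $m=2$ and polynomial $-V$, gives

$$\log(q/p)=\epsilon^2(D-\tau\psi_\leftarrow)+\text{const}+\mathcal O(\epsilon^3).$$

The constant is $O(\epsilon^3)$, because the polynomial has Gaussian mean zero. Lemma A.2 gives $T_\leftarrow(Q)=-6\tau\epsilon^2+O(\epsilon^3)$. The backward form of (3) then forces $\tau=O(\epsilon)$. ∎

We also need two coefficients, found by direct expansion:

$$[yw^3]\,x^3u=s^2(1-4\rho^2),\qquad [yw^3]\,x^2u^2=2\rho s(2\rho^2-1). \tag{4}$$

They have no common zero for $|\rho|<1$. By symmetry, they are also the coefficients of $xu^3$ in $y^3w$ and $y^2w^2$.

## C Proof for Theorem 4.1

**Lemma C.1.** *Let the sample come from a regular law $P$, and let $\gamma>0$. With probability at least $1-\gamma$, simultaneously for all regular $Q$ with given constants,*

$$\mathbb P_N\log(p/q)\ge\tfrac12\mathrm{KL}(P\|Q)-C_\gamma(N^{-1}+\epsilon^5).$$

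*Proof.* Write $\lambda=\log(p/q)=D+\mathcal O(\epsilon^5)$ as in (F3), and put $K=\mathrm{KL}(P\|Q)$. The integrand $e^{-\lambda}-1+\lambda$ is nonnegative. On the unit disk $\lambda$ is bounded, so there the integrand is at least $c\lambda^2$. Hence $\|D\|\le C(\sqrt K+\epsilon^5)$.

With probability at least $1-\gamma$, the empirical means of all monomials of degree at most 6 are within $C_\gamma N^{-1/2}$ of their expectations, and $\mathbb P_N(1+|\xi|)^C\le C_\gamma$. On this event,

$$\mathbb P_N\lambda\ge K-C_\gamma(\sqrt K+\epsilon^5)N^{-1/2}-C_\gamma\epsilon^5.$$

The claim follows from the inequality of arithmetic and geometric means. ∎

**Part (a).** Take $Q_1$ from Lemma B.2(i) and standardize its noise, which keeps it anchored. Call the noise density $\nu_P$. By (3) and (F4), $\operatorname{skew}(\nu_P)=S_\leftarrow(P)+O(\epsilon^2)$.

Apply Lemma A.1 to the product of $\phi$ with any standardized gentle density $\nu$. This gives

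$$\log\nu=\log\phi+\operatorname{skew}(\nu)H_3/6+\mathcal O(\epsilon^2).$$

Together with the gentle derivative bounds, it also gives $-(\log\nu)'(z)=z+\mathcal O(\epsilon)$.

Choose $\nu\in\mathcal N$ with skewness within $\delta+\epsilon^2$ of $S_\leftarrow(P)$, and replace $\nu_P$ by $\nu$. The result is an anchored backward model $Q_2$ with $\log(q_2/p)=(\delta+\epsilon^2)\,\mathcal O(1)$.

If $|T_\to(Q_2)|\ge\epsilon^2$, let $Q=Q_2$. Otherwise apply Lemma B.1 with $m=2$ and a bounded multiple of $y^3w$ or $y^2(w^2-1)$. By (4) and Lemma A.2, the multiple can be chosen to shift $T_\to$ by $3\epsilon^2+O(\epsilon^3)$. The noise does not change, and the gentleness constant of the cause and mechanism depends only on $L$.

In both cases $|T_\to(Q)|\ge\epsilon^2$, so $Q$ is identifiable, and

$$\log(q/p)=(\delta+\epsilon^2)\,\mathcal O(1). \tag{5}$$

Now (F4) bounds $d_H$. The accuracy bound follows from $\mathrm{TV}(P^N,Q^N)\le\sqrt N\,d_H(P,Q)$.

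**Parts (b) and (c).** Put $\Delta=\delta^2+\epsilon^4$. Part (a) gives $N^*\ge c/\Delta$.

The coefficients $S_\leftarrow$ and $T_\leftarrow$ are Lipschitz functions of the moments. So (F4) and the backward form of (3) give, for every $Q\in\mathcal G_\leftarrow(\mathcal N)$,

$$d_H(P,Q)\ge c\max(\delta,|T_\leftarrow(P)|)-C\epsilon^3\ge c'\sqrt\Delta.$$

Let $\Lambda=\inf_{Q\in\mathcal G_\leftarrow(\mathcal N)}\mathbb P_N\log(p/q)$. By Lemma C.1, with probability at least $1-\gamma$ under $P$,

$$\Lambda\ge c''\Delta-C_\gamma(N^{-1}+\epsilon^5).$$

Since $\epsilon^5=o(\Delta)$, this proves (c).

Under any $Q\in\mathcal G_\leftarrow(\mathcal N)$, the same lemma gives $\Lambda\le C_\gamma(N^{-1}+\epsilon^5)$ with probability at least $1-\gamma$. The method that outputs $X\to Y$ when $\Lambda\ge c''\Delta/2$ therefore shows $N^*\le C/\Delta$. ∎

## D Proof for Corollary 4.3

Sample from the twin $Q$. It has $|S_\leftarrow(Q)|\ge\kappa\epsilon/2$, while every gentle backward $Q'$ with Gaussian noise has $S_\leftarrow(Q')=O(\epsilon^3)$. So $\mathrm{KL}(Q\|Q')\ge c\epsilon^2$.

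By Lemma C.1, with probability tending to 1, $\mathbb P_N\log(q/q')\ge c\epsilon^2/4$ for all such $Q'$. By (5) and (F4), $\mathbb P_N\log(q/p)$ has mean $O(\epsilon^4)$ and standard deviation $O(\epsilon^2N^{-1/2})$. Hence the forward model $P$ has a higher likelihood than the whole backward class.

In the example, the twin has $\mu_{21}=O(\epsilon^2)$ and $\mu_{21}^\leftarrow=-\epsilon/\sqrt2+O(\epsilon^2)$. Lemma 3.1 gives

$$\mathbb E\,\mathbb V[\tilde Y\mid X]-\mathbb E\,\mathbb V[\tilde X\mid Y]=s^2\epsilon^2/4+O(\epsilon^3)>0.$$

The twin's direction is $Y\to X$, so its causal CV is the smaller one. ∎

## E Proof for Theorem 4.4

**Construction.** Start from the forward linear Gaussian model. Use Lemma B.1 with $m=1$ to obtain $P$ with $g(x)=s(1+\epsilon x)+\mathcal O(\epsilon^2)$, changing nothing else. Then

$$S_\leftarrow(P)=6\rho^2s\,\epsilon+O(\epsilon^2). \tag{6}$$

Since $\mathcal V_\leftarrow$ contains all cubics, Lemma B.1 also gives an anchored backward $Q$ with $\log(q/p)=\mathcal O(\epsilon^2)$.

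The monomials of degree at most 5 outside $\mathcal V_\leftarrow$ are $yw^3$, $y^2w^3$ and $yw^4$. The coefficients of the last two are as follows.

| | $y^2w^3$ | $yw^4$ |
|---|---|---|
| $x^4u$ | $2\rho s^2(2s^2-3\rho^2)$ | $s^3(s^2-4\rho^2)$ |
| $x^3u^2$ | $s(s^4-6\rho^2s^2+3\rho^4)$ | $\rho s^2(3\rho^2-2s^2)$ |

The determinant is $-s^4(s^4-3s^2\rho^2+6\rho^4)$, which is never zero. Together with (4), this gives the following for $m=2,3$. Every polynomial of degree at most $m+2$ is an element of $\mathcal V_\leftarrow$ plus a combination of terms $x^iu$ and $x^i(u^2-1)$, all of degree at most $m+2$.

Suppose $\log(q/p)=\mathcal O(\epsilon^m)$. By (F3), it equals $\epsilon^mD+\mathcal O(\epsilon^{m+1})$ with $D$ bounded and $\deg D\le m+2$. Split $D$ as above. Lemma B.1 cancels the first part by changing $Q$, and the second by changing only the mechanism of $P$.

Doing this for $m=2$ and then $m=3$ gives $\log(q/p)=\mathcal O(\epsilon^4)$, so $d_H^2(P,Q)=O(\epsilon^8)$. The cause and noise of $P$ remain standard Gaussian, and (6) still holds.

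**Identifiability.** All changes have compact support. So the negative log-density of $P$ is

$$(y^2+w^2)/2+\text{const}+R(y,w),$$

where $R$ vanishes outside a set $\{|x|\le b\}\cup\{|u|\le b\}$. Because $\rho\ne0$, each line $y=\text{const}$ and each line $w=\text{const}$ meets this set in a bounded set.

Suppose $P$ were also a backward LSNM. Then, for almost all $y$, the functions $w\mapsto w^2/2+R(y,w)$ would agree up to constants and increasing affine changes of $w$. Their tails force these changes to be the identity and the constants to vanish. So $R(y,w)$ does not depend on $y$, and letting $y\to\infty$ gives $R=0$. Then $P$ is Gaussian, contradicting (6).

The symmetric argument applies to $Q$, which also satisfies (6).

**Conclusion.** The total variation bound gives $N^*=\Omega(\epsilon^{-8})$ for the family of all gentle noise. For the Gaussian family, (6) gives $\delta=\Theta(\epsilon)$, so Theorem 4.1(b) applies. ∎

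## F Proof for Theorem 5.1

For Gaussian kernels, Bochner's formula gives

$$\mathrm{HSIC}(A,A')^{1/2}=\|\varphi_{A,A'}-\varphi_A\varphi_{A'}\|_{L^2(\omega)}.$$

Here $\varphi$ denotes characteristic functions and $\omega$ is a fixed Gaussian measure on $\mathbb R^2$. The plug-in estimator uses empirical characteristic functions, whose variances are $O(1/N)$. Given the training half, it therefore estimates $\mathrm{HSIC}^{1/2}$ to within $O_P(N^{-1/2})=o_P(\epsilon^2)$. It remains to compare the population values.

**Causal direction.** Standardize $Z$. For a gentle mechanism $(f_1,g_1)$, let $\lambda$ be its Gaussian loss $\log g_1+(y-f_1)^2/(2g_1^2)$ minus the loss of $(f,g)$. With $v=g^2/g_1^2$,

$$\mathcal E:=\mathbb E\lambda=\mathbb E\Big[\frac{(f-f_1)^2}{2g_1^2}+\frac{v-1-\log v}2\Big]\ge c\,\mathbb E\big[(f-f_1)^2+(g-g_1)^2\big].$$

This uses only the first two moments of $Z$. On the unit disk, $|\lambda|\le C(|f-f_1|+|g-g_1|)$. So (F3) gives $\lambda=D+\mathcal O(\epsilon^5)$ with $\|D\|\le C(\sqrt{\mathcal E}+\epsilon^5)$.

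The proof of Lemma C.1 now applies with $\mathcal E$ in place of $K$. The fitted mechanism has empirical excess loss at most $\epsilon^5$, so it satisfies $\mathcal E=O_P(N^{-1}+\epsilon^5)$. For the fitted residual $\hat Z$, it follows that

$$\mathrm{HSIC}(X,\hat Z)^{1/2}\le C\,\mathbb E|\hat Z-Z|\le C\sqrt{\mathcal E}=o_P(\epsilon^2).$$

**Anti-causal direction.** Let $(h,k)$ be any gentle mechanism and $W=(X-h(Y))/k(Y)$. By (F1), $(Y,W)$ is regular. Given $Y$, the variables $W$ and $X$ have the same skewness. So Lemma 3.1 shows that the coefficient $T_\to$ of the pair $(Y,W)$ is $T_\leftarrow(P)+O(\epsilon^3)$.

Let $J$ be the cumulant expansion of $\log\varphi_{Y,W}$ up to degree 4, and let $M$ collect its mixed terms. The coefficient $T_\to$ is smooth in the cumulants and vanishes when all mixed cumulants do. Hence $\|M\|\ge c\epsilon^2$.

The Fourier transform of Lemma A.1 gives $\varphi_{Y,W}=e^J+O(\epsilon^3)$ on bounded sets. Therefore

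$$\varphi_{Y,W}-\varphi_Y\varphi_W=e^{J-M}(e^M-1)+O(\epsilon^3).$$

On a small fixed disk, $|e^{J-M}|\ge c$ and $|e^M-1|\ge|M|/4$. By equivalence of norms,

$$\mathrm{HSIC}(Y,W)^{1/2}\ge c\|M\|-C\epsilon^3\ge c'\epsilon^2,$$

uniformly in $(h,k)$. ∎

## G Proof for Theorem 5.2

Passing to subsequences and using symmetry, assume $T:=T_\leftarrow(P)>0$. Put $\mu=\kappa\sqrt{t/6}$ and $\Sigma=\begin{pmatrix}1&r\\ r&1\end{pmatrix}$.

**Part (a).** By (3), Lemma A.2 and Lyapunov's central limit theorem,

$$\sqrt{N/6}\,(\hat T_\to,\hat T_\leftarrow)\ \Rightarrow\ (A_1,A_2)\sim\mathrm{Normal}\big((0,\mu),\Sigma\big).$$

The rule is correct when $(A_2+A_1)(A_2-A_1)>0$. The two factors are independent, with mean $\mu$ and variances $2(1+r)$ and $2(1-r)$. They have the same sign with probability $\mathrm{Acc}$.

**Part (b).** Let

$$\tau_1=(0,T),\qquad \tau_2=(0,-T),\qquad \tau_3=(T,0),\qquad \tau_4=(-T,0).$$

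The Gram matrix of $\psi_\to,\psi_\leftarrow$ is uniformly invertible. So there are bounded combinations $D_j$ of these two functions with

$$\epsilon^2\,\mathbb E_\phi[(\psi_\to,\psi_\leftarrow)D_j]=\tau_j-\tau_1.$$

Put $P_1=P$. Lemma B.2(ii) gives a gentle forward model $P_2$ and gentle backward models $P_3,P_4$ with

$$\lambda_j:=\log(p_j/p)=\epsilon^2D_j+\mathcal O(\epsilon^3).$$

By Lemma A.2, $(T_\to,T_\leftarrow)(P_j)=\tau_j+O(\epsilon^3)$. The four correlations agree up to $O(\epsilon^2)$. So the models have the stated limits.

By (F2),

$$\mathbb E_P\lambda_j=-\mathbb E_P[e^{\lambda_j}-1-\lambda_j]=-\tfrac12\epsilon^4\,\mathbb E_\phi D_j^2+O(\epsilon^5).$$

The centered remainder $\mathcal O(\epsilon^3)$ contributes $O_P(\sqrt N\epsilon^3)=o_P(1)$ to the sum over the sample. Under $P$, the log-likelihood ratios of the samples thus converge jointly in law to

$$(a_j-a_1)^\top\Sigma^{-1}\Gamma-\tfrac12(a_j-a_1)^\top\Sigma^{-1}(a_j-a_1),\qquad\Gamma\sim\mathrm{Normal}(0,\Sigma),$$

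where $a_1,a_2=(0,\pm\mu)$ and $a_3,a_4=(\pm\mu,0)$. These are the log-likelihood ratios for one observation $(A_1,A_2)\sim\mathrm{Normal}(a_j,\Sigma)$.

Let $\Lambda_j$ be the likelihood ratio of $P_j^N$ to $P^N$. The average error of any method is at least $\frac14\mathbb E_P\min(1+\Lambda_2,\Lambda_3+\Lambda_4)$. By Fatou's lemma for convergence in law, its lower limit is at least the Bayes error of the Gaussian problem.

All four means $a_j$ have the same $\Sigma^{-1}$-norm. The Bayes rule therefore outputs $X\to Y$ when

$$\cosh\frac{\mu(A_2-rA_1)}{1-r^2}>\cosh\frac{\mu(A_1-rA_2)}{1-r^2}.$$

This is equivalent to $A_2^2>A_1^2$. By the computation in part (a), that rule has accuracy $\mathrm{Acc}$ at each of the four means. ∎
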